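# A cutting plane method for separable convex cost generalized network flow problems with logarithmic dependence on the gain constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a network with positive gains and co-finite separable convex costs, the ε-relaxation method of Tseng and Bertsekas finds an exactly feasible flow and prices satisfying ε-complementary slackness. Its complexity bound is independent of the supplies and the cost functions, but is quadratic in a gain constant Γ that can be exponentially large. We give a randomized method that always returns such a pair and uses $O(N^3\ln(N(K+1)\Gamma))$ operations in expectation. Here $N$ is the number of nodes, the initial prices satisfy $K\epsilon$-complementary slackness with some feasible flow, and real arithmetic and inversion of the cost derivatives have unit cost. We also give a slower deterministic variant whose bound depends on the gains only through the distance that the arc tensions must move. Finally, we show that the logarithmic dependence on $K$ and Γ is necessary when the costs are accessed through their derivatives and the inverses of these.

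## 1. Introduction

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with $N\ge2$ nodes and $A$ arcs, at most one for each ordered pair of nodes. Node $i$ has a supply $s_i$. Arc $e=(i,j)$ has a gain $\gamma_e>0$ and a closed proper convex cost $f_e:\mathbb R\to\mathbb R\cup\{\infty\}$. Let $E$ be the matrix whose column for $e=(i,j)$ is $\mathbf 1_i-\gamma_e\mathbf 1_j$, and assume $E\ne0$. We study the problem

$$\text{minimize }\sum_{e}f_e(x_e)\qquad\text{subject to }Ex=s.\tag{P}$$

A flow $x$ is *feasible* if $Ex=s$ and its cost is finite. A price vector $p$ gives arc $e=(i,j)$ the *tension* $t_e(p)=p_i-\gamma_ep_j$, so that $t(p)=E^{\top}p$. With $q_e$ the conjugate of $f_e$, the dual problem [18] is

$$\text{minimize }\sum_e q_e(t_e(p))-s^{\top}p.\tag{D}$$

As in Tseng and Bertsekas [20], each $f_e$ is assumed co-finite, which means that $q_e$ is real-valued. A pair $(x,p)$ satisfies *ε-complementary slackness* (ε-CS) if

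$$f_e(x_e)<\infty,\qquad f_e^-(x_e)-\epsilon\le t_e(p)\le f_e^+(x_e)+\epsilon\qquad\forall e\in\mathcal A,$$

where $f_e^-$ and $f_e^+$ are the one-sided derivatives. Equivalently, $x_e\in\partial q_e(\tau)$ for some $\tau$ within ε of $t_e(p)$. If $x$ is also feasible, we call the pair an *ε-solution*.

The task is to compute an ε-solution, given $\epsilon>0$ and a price vector $p^0$. Throughout, $K\ge0$ is a number such that *$p^0$ satisfies $K\epsilon$-CS with some feasible flow $x^0$*. Neither $K$ nor $x^0$ need be known.

The costs are accessed through *evaluations* of $\xi_e(\tau):=\max\partial q_e(\tau)$. This is the calculation that yields a flow margin in [20]. An *operation* is an evaluation, an arithmetic operation on reals (including floor and square root), a comparison, or the drawing of a random real.

The bounds involve the following constant from [20]. The gain $\gamma_P$ of a path $P$ is the product of the gains of its forward arcs divided by the product for its backward arcs. Put $\Gamma_P=\sum_{i\in P}\gamma_{P_i}$, where $P_i$ is the part of $P$ up to its first visit to $i$. With $\bar\gamma=\max\{1,\max_e\gamma_e\}$, let

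$$\Gamma=\bar\gamma\,\max_H\Big\{\Gamma_H+\gamma_H\max_{C:\,\gamma_C<1}\frac{\Gamma_C}{1-\gamma_C}\Big\},\tag{1}$$

where $H$ ranges over simple paths, $C$ ranges over simple cycles, and an empty maximum is zero. Note that $\Gamma\ge\bar\gamma\ge1$.

The main result of [20] is that ε-relaxation with ε-scaling finds an ε-solution with

$$O\big(\Gamma^2N^2(1+\tilde A)\ln(K+2)\big)\tag{2}$$

flow pushes, where $\tilde A\le A$ bounds the number of arcs in a strongly connected component of the admissible graph. The supplies, capacities and cost functions do not appear in (2). However, Γ can be exponential in $N$ when all gains equal 2, and it is unbounded on a fixed graph as the gain of a cycle approaches 1.

When all gains are 1, ε-relaxation needs only $O(N^3\ln(K+2))$ operations [4], and related methods are faster on sparse graphs [1, 16]. The scaling method of Hochbaum and Shanthikumar [11] allows other constraint matrices, but its bound is polynomial in the largest subdeterminant. For linear costs, (P) has a strongly polynomial algorithm [6], and general linear programs admit bounds logarithmic in a condition number of the matrix [7, 8]. For separable quadratic costs there is a bound depending only on the encoding of the matrix [5].

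Nonlinear generalized flows can also be solved approximately. Végh [22] gave a combinatorial algorithm. Building on [14], Jiang, Li, Sidford and Zhang [15] recently obtained time $\tilde O(N\sqrt A+A)$ for Lipschitz data with suitable barrier functions. These algorithms allow an additive error in both cost and flow conservation, and their bounds contain the logarithm of the size of the data divided by that error. This guarantee does not give an ε-solution. For instance, shrinking the flow scale of one component of $\mathcal G$ changes neither $K$ nor Γ, yet hides that component below any fixed additive error.

For rational gains, one can discretize (D) and use lattice-based methods for functions with rational minimizers [9, 12]. Their bounds depend on the encoding length of the gains. For general convex costs and real gains, we know of no earlier improvement of (2) that keeps its guarantees.

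We replace (2) by an expected

$$O\big(N^3\ln(N(K+1)\Gamma)\big)\tag{3}$$

operations, with the same assumptions on the problem and the same output (Prop. 6). Thus the factor $\Gamma^2$ becomes an additive term $\ln\Gamma$, and the bound of [4] for ordinary networks extends to arbitrary gains with a change only inside the logarithm.

There is also an improvement for moderate gains. If $\mathcal G$ has a simple path with $\ell$ nodes, then $\Gamma\ge\ell/2$: start at the node of least partial gain and go toward the farther end. So (2) is of order at least $N^4(1+\tilde A)$ whenever $\ell=\Omega(N)$.

Our method is a cutting plane method on the prices, and we make no claim about its practical speed. It borrows grid approximation from [11], isolation by random perturbation from [17, 3], and the cutting plane algorithm of [13]. Cutting planes are used to obtain exact solutions of linear programs in [8], and local subproblems are used to obtain strictly separating hyperplanes in [19]. The new ingredient is an iteration that uses a single basis of the network. It either finds an ε-solution or produces a cut whose depth is independent of the sizes of the flows.

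Section 2 describes the method, Sect. 3 establishes the facts behind its termination, and Sect. 4 proves (3). Section 5 gives the deterministic variant and Sect. 6 the lower bound.

## 2. The cutting plane method

We make two normalizations. Replacing $f_e(x_e)$ by $f_e(x_e)-t_e(p^0)x_e$, we assume $p^0=0$. Next, in each component of $\mathcal G$ whose cycles all have gain 1, we *freeze* the price of one node at zero and delete its row from $Ex=s$. That row is implied by the others because (P) is feasible. From now on $E$ has full row rank $n\le\min\{N,A\}$, and $p\in\mathbb R^n$.

A set of arcs is *independent* if its columns are linearly independent, and is a *basis* if it also has $n$ elements. A set is independent exactly when each of its components is a tree or contains a single cycle, of gain different from 1 [2, Chap. 15].

Choose an *offset* $\sigma_e\in[0,\epsilon)$ for each arc. The *breakpoints* of $e$ are the numbers $\sigma_e+k\epsilon$, $k\in\mathbb Z$. Its $k$th *cell* is the open interval $(\sigma_e+(k-1)\epsilon,\ \sigma_e+k\epsilon)$, whose closure contains $k\epsilon$. Let $\hat q_e$ be a continuous function with slope $\xi_e(k\epsilon)$ on the $k$th cell. It is convex, and its slopes do not depend on $\sigma_e$. Put

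$$\hat q(p)=\sum_e\hat q_e(t_e(p))-s^{\top}p .$$

It suffices to satisfy the optimality conditions of this rounded problem.

**Proposition 1.** *If $Ex=s$ and $x_e\in\partial\hat q_e(t_e(p))$ for every arc $e$, then $(x,p)$ is an ε-solution.*

*Proof.* If $t_e(p)$ is in the $k$th cell, then $x_e\in\partial q_e(k\epsilon)$ and $|t_e(p)-k\epsilon|\le\epsilon$. If $t_e(p)=\sigma_e+k\epsilon$, then $\xi_e(k\epsilon)\le x_e\le\xi_e((k+1)\epsilon)$. Hence the convex function $q_e(\tau)-x_e\tau$ has a global minimizer $\tau$ in $[k\epsilon,(k+1)\epsilon]$. Again $x_e\in\partial q_e(\tau)$ and $|t_e(p)-\tau|\le\epsilon$. □

The method keeps an estimate $M$ of $\max\{A,K+1,\Gamma\}$ and uses three lengths,

$$\rho=\frac{\epsilon}{200M^3},\qquad \delta=\frac{\rho}{5M},\qquad r=\frac{\delta}{4M}.\tag{4}$$

**An iteration at a price vector $z$**

*Step 1.* For each arc, let $b_e$ be a breakpoint nearest to $t_e(z)$. Write $\partial\hat q_e(b_e)=[l_e,u_e]$, and call $h_e=u_e-l_e$ the *height* of $e$. Order the set
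$$S=\{e:\ |t_e(z)-b_e|\le\delta\}$$
by nonincreasing height, and let $I$ be its longest independent initial segment. If $I=S$, put $h=0$. Otherwise let $h$ be the height of the first arc after $I$.

*Step 2.* For $e\in S$, put $\eta_e=\frac12\min\{h,h_e\}$. Let $\psi_e$ be a convex function with slope $l_e+\eta_e$ to the left of $b_e$ and slope $u_e-\eta_e$ to the right. For $e\notin S$, let $\psi_e$ be linear with slope $\hat q_e'(t_e(z))$. Then $\psi_e$ is linear for every $e\notin I$.

*Step 3.* Extend $I$ to a basis $B$. For $e\notin B$, set both $x_e$ and $y_e$ equal to the slope of $\psi_e$. Determine the remaining components of $x$ from $Ex=s$.

*Step 4.* For $e\in B$, let $\tau_e$ minimize $\psi_e(\tau)-x_e\tau$ subject to $|\tau-t_e(z)|\le r$, and let $y_e$ be the point of $\partial\psi_e(\tau_e)$ nearest to $x_e$. Determine $p$ from the equations $t_e(p)=\tau_e$, $e\in B$.

*Step 5.* If $x_e\in\partial\hat q_e(t_e(p))$ for all $e$, stop and output $(x,p)$. Otherwise return the surplus vector $g=s-Ey$.

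The purpose of shrinking the intervals in Step 2 is as follows. With random offsets, a dependent subset of $S$ must contain an arc whose optimal tension is far from $b_e$. We do not know which arc this is. Shrinking all the intervals keeps its flow $y_e$ away from the optimal flow, and this contributes enough to the cut to pay for treating the arcs of $S\setminus I$ as linear.

**The method – general form**

*Initialization.* Set $M=2A$.

*Pass.* Draw the offsets independently and uniformly from $[0,\epsilon)$. Run a cutting plane algorithm in the cube $\|p\|_\infty\le3M^2\epsilon$, with inner radius $r/(4M)$. Answer each query $z$ by an iteration at $z$, retaining the halfspace $\{p':g^{\top}(p'-z)\ge0\}$. If the algorithm fails, receives $g=0$, or exhausts its operation bound before an iteration stops, replace $M$ by $M^2$ and begin a new pass.

By Prop. 1, any output is an ε-solution, whatever the value of $M$ and the random choices.

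## 3. Termination of the method

We first bound the solutions of basic linear systems. The telescoping argument is the one used in [20, Prop. 3].

**Lemma 1.** *Let $w\in\mathbb R^n$ solve $n$ linearly independent equations, each of the form $w_i=0$ or $t_e(w)=c_e$ with $|c_e|\le c$. Then $\|w\|_\infty\le2\Gamma c/\bar\gamma$ and $\|t(w)\|_\infty\le4\Gamma c$.*

*Proof.* Consider the subgraph on $\mathcal N$ formed by the arcs in the equations. Call a node grounded if it is frozen or has an equation $w_i=0$. Each component contains a grounded node or a simple cycle of gain different from 1. Otherwise it would support a nonzero solution of the homogeneous system.

Let $P$ be a simple path from $i$ to $k$, or a simple cycle with $\gamma_P<1$ starting at $i=k$. Multiply the equation of each arc of $P$ by the gain accumulated along $P$ at the tail of that arc, with a minus sign for backward arcs, and add. Since a node is the tail of at most two arcs of $P$, we get
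$$|w_i-\gamma_Pw_k|\le2\Gamma_Pc .$$
In particular, $|w_k|\le2\Gamma_Cc/(1-\gamma_C)$ when $k$ starts a cycle $C$ of the subgraph oriented so that $\gamma_C<1$.

Every node $i$ is joined by a simple path to such a node $k$ or to a grounded node. So (1) gives $|w_i|\le2\Gamma c/\bar\gamma$. Finally, $|t_e(w)|\le2\bar\gamma\|w\|_\infty$. □

This locates a minimizer of the rounded problem.

**Proposition 2.** *For any offsets, $\hat q$ has a minimizer. The minimizer $p^*$ of least Euclidean norm satisfies*
$$\|p^*\|_\infty\le2\Gamma(K+1)\epsilon,\qquad\|t(p^*)\|_\infty\le4\Gamma(K+1)\epsilon.\tag{5}$$

*Proof.* Let $Q$ be a cube centered at 0, and let $a$ be the least-norm minimizer of $\hat q$ over $Q$. Call $e$ *small* if $|t_e(a)|\le(K+1)\epsilon$. Let $W$ be the polyhedron of vectors $w$ such that

- $t_e(w)=t_e(a)$ on small arcs, and $t_e(w)t_e(a)\ge0$ on the other arcs;
- $w_ia_i\ge0$ for all $i$, and $w_i=0$ whenever $a_i=0$.

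Then $a\in W$. We claim that $W$ is bounded. Suppose that $d\ne0$ is a recession direction. For small $\theta>0$, the point $a-\theta d$ lies in $Q$ and has smaller norm than $a$.

If $t_e(a)>(K+1)\epsilon$, the slope of $\hat q_e$ just to the left of $t_e(a)$ is $\xi_e(k\epsilon)$ for some $k>K$. This slope is at least $x_e^0$, because $x_e^0\in\partial q_e(\tau)$ for some $|\tau|\le K\epsilon$. Since $t_e(d)\ge0$, for small θ we have
$$\hat q_e(t_e(a-\theta d))-\hat q_e(t_e(a))\le-\theta x_e^0t_e(d).$$
The same inequality holds by symmetry if $t_e(a)<-(K+1)\epsilon$. It holds on small arcs because $t_e(d)=0$ there. Summing gives
$$\hat q(a-\theta d)-\hat q(a)\le-\theta(Ex^0-s)^{\top}d=0,$$
which contradicts the choice of $a$.

Thus $W$ is a polytope. Lemma 1 applies to each of its vertices with $c=(K+1)\epsilon$, so $a$ satisfies (5). For large $Q$, therefore, $a$ is interior to $Q$ and is a global minimizer. Taking $Q$ to contain $p^*$ gives $a=p^*$. □

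Write $t^*=t(p^*)$. Since $0\in\partial\hat q(p^*)$, there is a flow $x^*$ with $Ex^*=s$ and $x_e^*\in\partial\hat q_e(t_e^*)$ for all $e$.

Call $e$ *tight* if $t_e^*$ is one of its breakpoints. Call the offsets *generic* if the tight arcs are independent and, for every other arc $e$, the tension $t_e^*$ is at distance at least ρ from all breakpoints of $e$.

**Proposition 3.** *If $M\ge\max\{2A,K+1,\Gamma\}$, the offsets are generic with probability at least $0.9$.*

*Proof.* For each dependent set of arcs, fix a vector $\lambda\ne0$ supported on it with $E\lambda=0$. If all arcs of the set are tight, then
$$\sum_e\lambda_e(\sigma_e+k_e\epsilon)=\lambda^{\top}E^{\top}p^*=0$$
for some integers $k_e$. There are countably many such equations, and each has probability zero.

Next fix an arc $e$, an integer $k$, and all offsets except $\sigma_e$. Let φ be obtained from $\hat q$ by replacing $\hat q_e$ with the linear function $\tau\mapsto\xi_e(k\epsilon)\tau$. Then φ does not depend on $\sigma_e$.

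Suppose that $t_e^*$ lies in the $k$th cell. Then $\hat q-\varphi$ is constant near $p^*$. By convexity, $p^*$ minimizes φ, and the convex sets of minimizers of $\hat q$ and φ agree near $p^*$. Hence $p^*$ is the least-norm minimizer of φ.

So $t_e^*$ takes the same value for all $\sigma_e$ that place it in the $k$th cell. The probability that it lies in this cell within ρ of an endpoint is therefore at most $2\rho/\epsilon$.

By (5), only cells with $|k|\le4M^2+1$ can occur, and there are at most $9M^2$ of them. The total failure probability is at most $18AM^2\rho/\epsilon<0.1$. □

The next proposition is the central step. It shows that no cut removes any point of a fixed neighborhood of $p^*$.

**Proposition 4.** *Let $M\ge\max\{2A,K+1,\Gamma\}$ and let the offsets be generic. Then an iteration at any $z$ either stops, or returns a vector $g$ such that*
$$g^{\top}(p'-z)>0\quad\text{whenever}\quad\|t(p')-t^*\|_\infty\le r/2.\tag{6}$$

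*Proof.* Lemma 1, applied to $p-z$ and the basis $B$, gives
$$|t_e(p)-t_e(z)|\le4\Gamma r\le\delta\qquad\forall e.\tag{7}$$
By construction, $y_e\in\partial\psi_e(t_e(p))$ for every arc.

Put $v=x-y$, so that $g=Ev$ and $v$ vanishes outside $B$. By the choice of $\tau_e$ in Step 4, $v_e>0$ forces $\tau_e=t_e(z)+r$, and $v_e<0$ forces $\tau_e=t_e(z)-r$. Thus $v^{\top}(t(p)-t(z))=r\|v\|_1$. Since $E(x^*-x)=0$, it follows that
$$v^{\top}(t^*-t(z))=r\|v\|_1+\sum_eD_e,\qquad D_e:=(x_e^*-y_e)(t_e^*-t_e(p)).\tag{8}$$
We bound $D_e$ in three cases.

(a) *$e\notin S$.* By (7), $t_e(p)$ and $t_e(z)$ are in the same cell. Hence $y_e\in\partial\hat q_e(t_e(p))$, and monotonicity of $\partial\hat q_e$ gives $D_e\ge0$.

(b) *$e\in S$ and $t_e^*=b_e$.* Here $x_e^*\in[l_e,u_e]$, and $|t_e(p)-b_e|\le2\delta$ by (7). If $t_e(p)>b_e$, then $y_e=u_e-\eta_e$, so $x_e^*-y_e\le\eta_e$. Therefore
$$D_e\ge-2\delta\eta_e\ge-\delta h.$$
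The case $t_e(p)<b_e$ is symmetric, and $D_e=0$ if $t_e(p)=b_e$.

(c) *$e\in S$ and $t_e^*\ne b_e$.* Genericity gives $|t_e^*-b_e|\ge\rho$. If $t_e^*>b_e$, then $x_e^*\ge u_e\ge y_e+\eta_e$ and $t_e^*-t_e(p)\ge\rho-2\delta$. The other sign is symmetric, so
$$D_e\ge\eta_e(\rho-2\delta)\ge0.$$

If $h=0$, every $D_e$ is nonnegative. If $h>0$, then $I$ and the next arc of $S$ form a dependent set of arcs, each of height at least $h$. The tight arcs are independent, so some arc of this set falls under (c), and it has $\eta_e=h/2$. By (4),
$$\sum_eD_e\ge\frac h2(\rho-2\delta)-A\delta h=h\delta\Big(\frac{5M}2-1-A\Big)>0.$$

Suppose that $v=0$. Then (8) forces $h=0$. In that case (7) shows that $\partial\psi_e(t_e(p))=\partial\hat q_e(t_e(p))$ for every arc. Since $x=y$, the iteration stops.

Consequently, an iteration that does not stop has $v\ne0$. For $p'$ as in (6), equation (8) then gives
$$g^{\top}(p'-z)=v^{\top}(t^*-t(z))+v^{\top}(t(p')-t^*)\ge\tfrac r2\|v\|_1>0.\qquad\square$$

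## 4. An implementation of the method

We first count the work in an iteration.

**Proposition 5.** *An iteration can be carried out in $O(N^2)$ operations, of which $O(A)$ are evaluations.*

*Proof.* The breakpoints, the heights and the test in Step 5 take $O(1)$ operations per arc, and $A\le N^2$.

Only the first $n+1$ arcs of $S$ are needed to determine $I$ and $h$. They can be found by linear-time selection and then sorted. A graph search tests a set of at most $n+1$ arcs for independence in $O(N)$ operations, so $I$ is found in $O(N^2)$ operations. To extend $I$ to $B$, we try in turn the $n$ arcs of a fixed basis, computed once by graph search.

The systems in Steps 3 and 4 are solved in $O(N)$ operations by elimination along the trees and cycles of $B$ [2, Chap. 15]. Each minimization in Step 4 involves at most two linear pieces. □

We use the following results on cutting planes. Let $T\subset[-R_1,R_1]^n$ be a convex set containing a Euclidean ball of radius $R_0$. Suppose that an oracle, given $z$, either reports $z\in T$ or returns a hyperplane separating $z$ from $T$. Put $L=\ln(2nR_1/R_0)$.

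- The randomized algorithm of Jiang, Lee, Song and Wong [13, Theorem 4.1] finds a point of $T$ with $O(nL)$ oracle calls and $O(n^3L)$ further operations. By repetition, we may take its success probability to be at least $0.9$.
- The algorithm of Vaidya [21] does so deterministically with $O(nL)$ oracle calls and $O(n^4L)$ further operations.

We implement each pass with the first algorithm, treating the point it outputs as a final query. This gives the main result.

**Proposition 6.** *Let the costs be closed, proper, convex and co-finite, and let $p^0$ satisfy $K\epsilon$-CS with some feasible flow. Without being given $K$ or Γ, the method terminates with probability 1, and its output is a feasible flow and a price vector satisfying ε-CS. The expected number of operations is*
$$O\big(N^3\ln(N(K+1)\Gamma)\big),$$
*and the expected number of evaluations is $O\big(NA\ln(N(K+1)\Gamma)\big)$.*

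*Proof.* In a pass, $R_1=3M^2\epsilon$ and $R_0=r/(4M)$, so $L=O(\ln M)$ by (4). By Prop. 5, the pass takes $O(N^3\ln M)$ operations, including $O(NA\ln M)$ evaluations.

Suppose that $M\ge\max\{2A,K+1,\Gamma\}$ and that the offsets are generic. Let
$$T=\{p':\|p'-p^*\|_\infty\le R_0\}.$$
By Prop. 2, $T$ lies in the initial cube. Since $1+\bar\gamma\le2M$, every $p'\in T$ satisfies $\|t(p')-t^*\|_\infty\le r/2$.

By Prop. 4, an iteration that does not stop strictly separates $z$ from $T$. In particular, an iteration at a point of $T$ must stop. Until an iteration stops, the cutting plane algorithm therefore receives valid oracle answers for $T$. Together with Prop. 3, this shows that the pass succeeds with probability at least $0.81$.

Let $M'$ be the first value of $M$ that is at least $\max\{2A,K+1,\Gamma\}$. Then $\ln M'=O(\ln(N(K+1)\Gamma))$. Because $\ln M$ doubles between passes, the passes up to $M'$ take $O(N^3\ln M')$ operations in total. The $j$th later pass is reached with probability at most $4^{-j}$ and takes $O(2^jN^3\ln M')$ operations. Summing over $j$ proves the first bound, and the second follows in the same way. □

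If the gains are ratios of positive integers at most $U\ge2$, then $1-\gamma_C\ge U^{-N}$ in (1), and so $\ln\Gamma=O(N\ln U)$. The bound is then polynomial in the encoding length of the gains, for arbitrary real supplies and cost functions.

## 5. A deterministic variant

The random offsets allow one basis to stand in for a local linear program. If we solve that program exactly, neither randomness nor the estimate (7) is needed. We use the theorem of Dadush, Koh, Natura, Olver and Végh [6]: optimal flows and prices for a linear cost generalized flow problem can be computed deterministically, in a number of operations polynomial in the numbers of nodes and arcs.

**Proposition 7.** *Under the assumptions of Prop. 6, let $R$ be either $4\Gamma(K+1)\epsilon$ or any number $R\ge\epsilon$ such that every ε-solution satisfies $\|t(p)-t(p^0)\|_\infty\le R$. A deterministic method, which need not be given $R$, finds an ε-solution in $N^{O(1)}\ln(NR/\epsilon)$ operations. It solves $O(N\ln(NR/\epsilon))$ linear cost generalized flow problems, each with at most $3A$ arcs.*

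*Proof.* Take all offsets zero and put $r=\epsilon/3$. By Props. 1 and 2, $\|t^*\|_\infty\le R$ for either choice of $R$.

At a query $z$, minimize $\hat q(p)$ subject to $|t_e(p)-t_e(z)|\le r$ for all $e$. Each of these intervals contains at most one breakpoint. The restriction of $\hat q_e$ to its interval therefore has a real-valued conjugate with at most three linear pieces. So the local problem is the dual of a linear cost generalized flow problem with at most three arcs for each $e$. Both problems are feasible, as $z$ and $x^0$ show.

Compute an optimal pair $(x,p)$ by [6]. Let $y_e$ be the point of $\partial\hat q_e(t_e(p))$ nearest to $x_e$, and put $v=x-y$. If $v=0$, Prop. 1 applies and we stop. Otherwise, optimality gives $v_e(t_e(p)-t_e(z))=r|v_e|$ for all $e$, so (8) holds. Every $D_e$ is nonnegative by monotonicity. Hence $g=Ev$ satisfies (6).

It remains to choose coordinates in which the gains do not affect the two radii. Compute an orthogonal basis $w^1,\dots,w^n$ of the range of $E^{\top}$, scaled so that $\|w^k\|_\infty=1$. If $t=\sum_k\alpha_kw^k$, then
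$$\|t\|_\infty\le n\|\alpha\|_\infty,\qquad\|\alpha\|_\infty\le\|t\|_2\le A\|t\|_\infty.$$
In the coordinates α, the set $\{t:\|t-t^*\|_\infty\le r/2\}$ of tension vectors lies in the cube of radius $2AR$ and contains a ball of radius $r/(2n)$.

Vaidya's algorithm therefore reaches a stopping query within $O(N\ln(NR/\epsilon))$ calls. If $R$ is unknown, we repeatedly square an estimate of $NR/\epsilon$, which changes the total by a constant factor. □

## 6. A lower bound

We now show that the logarithmic dependence on $K$ and Γ cannot be improved, even on three nodes. We allow both kinds of access to the costs used by ε-relaxation: a *query* returns either $\xi_e$ at a given tension or $f_e^{\pm}$ at a given flow. The construction hides the crossing point of two monotone curves, as in lower bounds for resource allocation [10].

**Proposition 8.** *Let $K\ge2$ and $\Gamma\ge3$. There is a three-node network with gain constant Γ on which every algorithm, deterministic or randomized, that always returns an ε-solution needs at least $\frac12\log_4(K\Gamma/48)$ queries in expectation for some choice of costs. The costs are co-finite, and $p^0=0$ satisfies $K\epsilon$-CS with a feasible flow.*

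*Proof.* By scaling, take $\epsilon=1$, and assume $K\Gamma>48$. Put
$$G=\Gamma-2,\qquad D=(K-1)G\ge K\Gamma/6,\qquad m=\lfloor\log_4(D/2)\rfloor.$$
The arcs $(1,2)$ and $(2,1)$ have gain 1, the arcs $(3,1)$ and $(3,2)$ have gain $1/G$, and all supplies are zero. Every cycle has gain 1, and (1) equals $G+2$. Flow conservation reads
$$x_{31}=-x_{32},\qquad x_{12}-x_{21}=-x_{32}/G.\tag{9}$$

Let $d_k=4^{-k}D$ and $c_0=0$, and put $c_{k+1}=c_k\pm d_k/2$ for $k<m$, with independent fair signs. Let $Q_k$ be the square with center $(c_k,-c_k)$ and half-side $d_k$. Each square lies in the interior of the preceding one.

Join by segments the lower left corners of $Q_0,\dots,Q_m$ and then the upper right corners of $Q_m,\dots,Q_0$. Extend this curve by the identity outside $[-D,D]$. The result is the graph of a strictly increasing function φ with $\varphi(c_m)=-c_m$.

Take $f_{12}'=\varphi^{-1}$ and $f_{21}(x)=x^2/2$. Let $f_{31}$ and $f_{32}$ equal $K|x|$ on $[-GD,GD]$ and $\infty$ elsewhere. The flow
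$$x_{12}=\varphi(0),\qquad x_{21}=0,\qquad x_{31}=-x_{32}=G\varphi(0)$$
is feasible and satisfies $K$-CS with $p^0=0$.

Consider any 1-solution, and put $t=p_1-p_2=G(t_{32}(p)-t_{31}(p))$. If $x_{32}>0$, then $t_{32}(p)\ge K-1$ and $t_{31}(p)\le1-K$, so $t\ge2D$. This implies $x_{12}>0>x_{21}$, contrary to (9). The case $x_{32}<0$ is symmetric.

Thus $x_{12}=x_{21}=\varphi(\tau)$ for some τ with $|\tau-t|\le1$ and $|\varphi(\tau)+t|\le1$. Then $|\varphi(\tau)+\tau|\le2$, so $|\tau-c_m|\le2$ and $|t-c_m|\le3$. Different sign sequences give values of $c_m$ at least $4d_m\ge8$ apart. The output therefore determines all $m$ signs.

Only queries to φ or $\varphi^{-1}$ depend on the signs. If the argument lies outside the corresponding projection of $Q_k$, the first $k$ signs determine the answer. At each query, reveal further signs one at a time until this happens or no signs remain.

The two possible successors of a square have disjoint projections on both axes. Each newly revealed sign thus ends this process with probability at least $1/2$, and a query reveals at most two signs in conditional expectation. An algorithm that is always correct cannot stop while a sign is unrevealed. Its expected number of queries, averaged over the signs, is therefore at least $m/2\ge\frac12\log_4(K\Gamma/48)$. □

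With $K=2$, this says that even halving the tolerance can require $\Omega(\ln\Gamma)$ queries. The proposition does not address the factor $N^3$ in (3), and we do not know whether that factor can be reduced to about $NA$ on sparse graphs.
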